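\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\Split}{\textup{\textsc{Split}}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}
\title{Spectral Release from Adaptive Graph Streams\\ in Almost-Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
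We give a streaming algorithm that maintains a spectral approximation of an
$n$-vertex graph $G$ while an adaptive adversary makes polynomially many
insertions and deletions of unit edges. With high probability, it outputs
after every update a sparse synthetic graph $H$ with
$(1-\gamma)L_G\preceq L_H\preceq(1+\gamma)L_G$, using $\gamma^{-8}n^{1+o(1)}$
bits. With additive spectral error $\gamma^{-7}\eps^{-1}n^{o(1)}$ and a factor
$1/\eps$ more space, the whole output sequence is also $(\eps,\delta)$-edge
differentially private. Here $\gamma,\eps,\delta$ are at least inverse
polynomial in $n$. These are bounds on space only: the running time is
exponential, and the sampling bits come from a random oracle, which can be
replaced by nonuniform advice. The algorithm learns differences between past
states of the graph by private multiplicative weights, which keeps its samples
hidden from the adversary. Overlapping vertex sets with Lipschitz cutoffs stop
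deleted edges from corrupting its sketches.
\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of contacts, payments, and messages change constantly, are often too
large to store, and react to what is published about them. A summary of such a
network should fit in little memory and remain accurate when later changes
depend on earlier summaries. If the edges are sensitive, it should also be
differentially private~\cite{DMNS06}. For a fixed graph, Eli\'a\v s et
al.~\cite{EKK26} showed how to release all cuts privately in polynomial time,
with small relative error and nearly linear additive error. Liu and
Meng~\cite{LM26} then determined the optimal additive error to be
$\Theta(n\log n)$. Thus a synthetic graph can reproduce the cuts of a graph
while concealing its individual edges. We use this phenomenon to handle graphs
that change adaptively and cannot be stored.

Formally, let $V=[n]$ and let $\U=\binom V2\times[W]$ be a universe of labeled
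unit edges; simple graphs are the case $W=1$. Starting from the empty graph,
each of $T$ steps inserts an absent edge, deletes a present edge, or is idle.
This covers integer weights if every update announces both the old and the new
weight. Let $G_t$ be the graph after step $t$. After each step the algorithm
outputs a nonnegative weighted graph $H_t$, and we require of the Laplacians
that
\begin{equation}\label{eq:goal}
 |x^\top L_{H_t}x-x^\top L_{G_t}x|\le\gamma\,x^\top L_{G_t}x+B\|x\|_2^2
 \qquad\text{for all }x\in\R^V .
\end{equation}
In particular, the cut defined by $S\subseteq V$ has additive error at most
$B|S|$. An \emph{adaptive adversary}~\cite{BJWY22} is computationally
unbounded and chooses each update after seeing all earlier outputs. It does
not see the algorithm's memory or randomness.

Table~\ref{tab:prior} lists the closest results. For a stream fixed in
advance, linear sketches of size $\widetilde O(n)$ give cut
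sparsifiers~\cite{AGM12} and spectral sparsifiers~\cite{KLM14}. These outputs
are subgraphs, and reporting subgraphs to an adaptive adversary takes
$\Omega(n^2)$ bits: by repeatedly deleting the reported edges, the adversary
extracts the entire graph (compare~\cite{CGS22}). Linear sketches are also
vulnerable to adaptivity more generally~\cite{HW13}.

Robust sparsification is known for insertion-only streams~\cite{BHM21}. With
deletions, the generic transformations of~\cite{BJWY22,HKM20} lose a factor
polynomial in the stream length. Gribelyuk et al.~\cite{GLW26} recently
removed this loss for the second frequency moment; see~\cite{WZ26} for a
survey. We know of no earlier subquadratic space bound for spectral
approximation of adaptive streams of arbitrary polynomial length. We show that
$n^{1+o(1)}$ bits suffice.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llllll@{}}
\toprule
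Result & Input & Guarantee & Private & Space & Time\\
\midrule
\cite{AGM12} & fixed dynamic stream & cuts & no & $\widetilde O(n)$ & poly.\\
\cite{KLM14} & fixed dynamic stream & spectral & no & $\widetilde O(n)$ & poly.\\
\cite{EKK26} & one graph & cuts $\pm\,O(n\log^7n)$ & yes & $\poly(n)$ & poly.\\
\cite{LM26} & one graph & cuts $\pm\,O(n\log n)$ & yes & $\poly(n)$ & poly.\\
\midrule
Theorem~\ref{thm:robust} & adaptive dynamic stream & spectral & no & $n^{1+o(1)}$ & exp.\\
Theorem~\ref{thm:private} & adaptive dynamic stream & spectral, $B=n^{o(1)}$ & yes & $n^{1+o(1)}$ & exp.\\
\bottomrule
\end{tabular}
\caption{All guarantees allow a constant relative error $\gamma$. We take
$\eps$ constant and $\delta$ inverse polynomial. The last two rows use a
random oracle or nonuniform advice.}
\label{tab:prior}
\end{table}

\subsection{Our results}

A \emph{random oracle} is a read-only random string that is hidden from the
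adversary and not counted as memory. Implied constants in the theorems depend
only on $c$.

\begin{theorem}[Adaptive streams]\label{thm:robust}
Fix $c\ge1$. Let $n$ be sufficiently large, $W,T\le n^c$, and
$n^{-c}\le\gamma,\beta\le1/4$. There is a streaming algorithm with a random
oracle that uses
\[
 n\,\gamma^{-8}\,2^{O(\sqrt{\log n})}
\]
bits and has the following guarantee against every adaptive adversary. With
probability at least $1-\beta$, every output $H_t$ has $O(n/\gamma^2)$ edges
and satisfies $(1-\gamma)L_{G_t}\preceq L_{H_t}\preceq(1+\gamma)L_{G_t}$.
\end{theorem}

We derive this from a statement about continual observation~\cite{DNPR10}. Two
streams are \emph{adjacent} if one arises from the other by replacing an
insertion, and the next deletion of that edge if there is one, by idle steps.

\begin{theorem}[Private release]\label{thm:private}
In the setting of Theorem~\ref{thm:robust}, let $n^{-c}\le\eps,\delta\le1$.
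There is a streaming algorithm with a random oracle that uses
$n\gamma^{-8}\eps^{-1}2^{O(\sqrt{\log n})}$ bits and whose output sequence is
$(\eps,\delta)$-differentially private for every pair of fixed adjacent
streams. Against every adaptive adversary, with probability at least
$1-\beta$, every $H_t$ has $O(n/\gamma^2)$ edges and satisfies~\eqref{eq:goal}
with
\[
 B=\gamma^{-7}\eps^{-1}2^{O(\sqrt{\log n})}.
\]
\end{theorem}

For constant $\gamma$, the space in Theorem~\ref{thm:robust} is optimal up to
the factor $n^{o(1)}$, since the output determines the connected components.
Under privacy, an additive term is necessary even for the cuts of a single
graph~\cite{LM26}. Both algorithms take exponential time, and we do not know
whether polynomial time is possible in this space.
Proposition~\ref{prop:oracle} removes the oracle in the nonuniform model,
where the algorithm may consult a fixed table known to the adversary.

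\subsection{Technical overview}

\paragraph{Privacy for the samples.}
The algorithm sketches secret random samples of edges and never outputs them.
Its outputs come from public hypotheses trained by multiplicative
weights~\cite{HR10}. The samples only answer noisy threshold tests. A test
that fires, called an \emph{alarm}, costs privacy to the edges it involves,
while silent tests are almost free~\cite{KMS21,CL23}. If each edge is involved
in few alarms, then the whole interaction is private with respect to each
sampling bit, and the samples stay representative. Protecting randomness by
privacy is due to~\cite{HKM20}, and doing so item by item appears
in~\cite{CSS25}. Our task is to keep the number of alarms per edge small.

\paragraph{Checkpoints.}
A changing graph would cause alarms forever. We therefore write it as a
telescoping sum along a binary tree over time. Each term is a difference of
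two past states and has its own samples. However, the past may be far denser
than the present, and then an error relative to the past is useless. So the
checkpoint time depends on the vertex pair. When a direction has much more
energy in the past than in the present, we move to the present the checkpoints
of some pairs that it stretches, and raise their \emph{rank}. Few present
edges are stretched, so the number of edges recorded at rank $j$ decays
geometrically in $j$.

\paragraph{Soft covers.}
As in~\cite{KLM14}, a sampled edge is read from a sketch by applying its
electrical potential. Old edges cannot be erased from the sketch and may drown
this signal. We confine their effect by splitting the vertices into cells. A
partition is too expensive, because a long path of dense clusters has a
direction of low energy but no cheap cut. We use overlapping cells, as in
sparse covers~\cite{AP90,LS93}, with Lipschitz cutoffs. A split multiplies the
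stored sketches by the cutoff, and later updates enter with the same weight at
both endpoints. The resulting residue is fixed at the time of the split. Its
squared size is quadratic in the gradient of the cutoff, so the energy of the
direction pays for it.

\paragraph{Testing every direction.}
We approximate a direction by a chain of nets, in the spirit of~\cite{BLM89}.
Coarse nets are small and need only a low sampling rate. Passing to a finer
net matters only for edges of high resistance, and these are the edges that
can be read at high rates.

\paragraph{The factor $n^{o(1)}$.}
The hash functions inside a sketch stay hidden because every answer read from
it is exact. If a vertex meets $d$ cutoffs, a residue has $3^{O(d)}$ possible
values, and exact comparisons cost $3^{O(d)}$ in space. Cutoffs that are $D$
times steeper give $d=O(\log n/\log D)$ at a cost polynomial in $D$. The two
costs balance at $2^{O(\sqrt{\log n})}$.

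\subsection{Comparison with Liu and Meng and with Gribelyuk et al.}

Like~\cite{LM26}, we measure progress by unnormalized relative entropy and
update a public graph only after a noisy check. Charging privacy only to
successful searches is also central to~\cite{EKK26}. Both papers find violated
directions efficiently with a log-determinant oracle that reads the whole
graph. Our tests see only edges recoverable from small sketches, and we search
the directions exhaustively.

From~\cite{GLW26} we take the plan of starting fresh sketches on a tree over
time and using them to correct a learner. For one scalar statistic, their
learner errs polylogarithmically often, and each error can restart the levels
below it. A graph can fail in $n$ separate places, so that argument would lose
a factor polynomial in $n$. Pair-dependent checkpoints and soft covers make
both the restart and the loss of secrecy local.

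\paragraph{Organization.}
Section~\ref{sec:prelim} collects three tools. Section~\ref{sec:alg} defines
the algorithm, Section~\ref{sec:analysis} proves Theorem~\ref{thm:private},
and Section~\ref{sec:mult} deduces Theorem~\ref{thm:robust}.
Appendix~\ref{sec:impl} treats arithmetic and the oracle.

\section{Preliminaries}\label{sec:prelim}

The letter $C$ denotes an absolute constant that may change between
occurrences. A quantity is \emph{polynomial} if it is $n^{O(c)}$. We fix a
power of four $\Lambda=\Theta(\log n)$, with a constant depending on $c$ so
large that every polynomial quantity below is at most $e^{\Lambda/10}$. An
event has \emph{high probability} if it fails with probability
$n^{O(c)}e^{-\Lambda}$.

\paragraph{Graphs.}
Put $N=|\U|$ and let $w_t\in\{0,1\}^\U$ be the indicator of $G_t$. Orient each
edge $e=uv$ and write $\nabla_ex=x_u-x_v$. For a signed edge vector or
weighted graph $y$, put $y[x]=\sum_ey_e(\nabla_ex)^2$, and put
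$|y|(F)=\sum_{e\in F}|y_e|$. An edge \emph{touches} $A\subseteq V$ if it has
an endpoint in $A$. Let $\clip(s)=\min\{1,\max\{0,s\}\}$.

In a connected graph $Z$, the effective resistance of $uv$ is
$R_{uv}=\max\{(x_u-x_v)^2:Z[x]\le1\}$. The vector of least energy with values
$1$ at $u$ and $0$ at $v$ is the \emph{potential} of $uv$. It lies in
$[0,1]^V$ and has energy $1/R_{uv}$. For $0<\gamma<1$, every weighted graph
has a $(1\pm\gamma)$ spectral approximation with $O(n/\gamma^2)$
edges~\cite{BSS12}.

\paragraph{Privacy.}
Two laws are \emph{$(\eps,\delta)$-close} if each gives every event at most
$e^\eps$ times its probability under the other, plus $\delta$. Differential
privacy requires this for adjacent inputs. The next lemma is a form of target
charging~\cite{KMS21,CL23}.

\begin{lemma}[Charging]\label{lem:charge}
Consider two finite adaptive processes that differ only in some coin flips. A
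flip with parameter $x$ fires with probability $e^x/(1+e^x)$. The history
determines the parameter in each process and whether the flip is
\emph{relevant}. Suppose that the two parameters differ by at most $a\le1$ on
relevant flips and agree otherwise, and that at most $k$ relevant flips fire
in any run. Then the two histories are $(a(5k+4\Lambda),e^{-\Lambda})$-close.
\end{lemma}
\begin{proof}
Let $\varphi_i$ be the firing probability of the $i$th relevant flip in the
first process, and let $b_i$ indicate that it fires. The flip adds at most $a$
to the log-likelihood ratio if it fires, and at most
$\log(1+\varphi_i(e^a-1))\le2a\varphi_i$ otherwise. Since
$\exp\sum_i(\varphi_i/2-b_i)$ is a supermartingale,
$\sum_i\varphi_i\le2(k+\Lambda)$ except with probability $e^{-\Lambda}$. The
log-likelihood ratio is then at most $ak+4a(k+\Lambda)$. The other direction
is symmetric.
\end{proof}

The second lemma says that privacy keeps a sample representative. Its proof
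follows the coordinatewise argument of~\cite{RRST16}.

\begin{lemma}[Generalization]\label{lem:gen}
Let $S\in\{0,1\}^\U$ have independent entries of mean $p$, and let
$\rho\le1/10$. Let $\Pi$ be a discrete random variable whose conditional laws,
given two values of $S$ differing in one entry, are
$(\rho,e^{-\Lambda})$-close. Suppose that $\Pi$ determines, for each integer
$r\ge1$, at most $e^{2r\Lambda}$ vectors $\alpha\in[-2,2]^\U$. Except with
probability $O(Ne^{-\Lambda}/\rho)$, all of them satisfy
\begin{equation}\label{eq:gen}
 \Bigl|\frac1p\ip S\alpha-\ip\one\alpha\Bigr|
 \le7\rho\|\alpha\|_1+\frac{3r\Lambda}{p\rho}.
\end{equation}
\end{lemma}
\begin{proof}
Order $\U$ and put $p_e=\Pr[S_e=1\mid S_{<e},\Pi]$. The laws $Q_0,Q_1$ of
$(S_{<e},\Pi)$ given $S_e=0,1$ are $(\rho,e^{-\Lambda})$-close. For the set
$\mathcal B=\{Q_1>e^{2\rho}Q_0\}$ this gives
$Q_1(\mathcal B)\le e^{-\rho}Q_1(\mathcal B)+e^{-\Lambda}$, so
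$Q_0(\mathcal B)\le Q_1(\mathcal B)\le2e^{-\Lambda}/\rho$. The same holds with
the laws exchanged. By Bayes' rule, $|p_e-p|\le3\rho p$ for all $e$, except
with probability $4Ne^{-\Lambda}/\rho$.

Given $\Pi$, the variable
$\exp\sum_e[\pm\rho\alpha_e(S_e-p_e)-\rho^2\alpha_e^2p_e]$ has mean at most
one. By Markov's inequality and a union bound, except with probability
$O(e^{-\Lambda})$, every vector satisfies
$|\sum_e\alpha_e(S_e-p_e)|\le\rho\sum_e\alpha_e^2p_e+3r\Lambda/\rho$. Now use
$\alpha_e^2p_e\le4p|\alpha_e|$ and $|p_e-p|\le3\rho p$.
\end{proof}

\paragraph{Point queries.}
We use CountSketch~\cite{CCF04} in the following form.

\begin{lemma}\label{lem:cs}
For $s\ge1$ and $0<a<1$ with $s/a$ polynomial, there is a random linear map
with entries in $\{0,\pm1\}$, $O(s\Lambda/a^2)$ rows, and an
$O(\Lambda^2)$-bit seed that has the following property. If a fixed
$y\in\R^\U$ satisfies $\sum_e\min\{y_e^2/\theta^2,1\}\le s$, then any entry of
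$y$ can be estimated from its image within $a\theta$, except with probability
$e^{-\Lambda}$.
\end{lemma}

This is the usual tail guarantee: at most $s$ entries exceed $\theta$ in
absolute value, and the others have squared norm at most $s\theta^2$.

\section{The algorithm}\label{sec:alg}

We may assume that $\gamma,\eps,T$ are powers of two. Set
\begin{equation}\label{eq:par}
\begin{gathered}
 D=2^{\sqrt\Lambda},\quad d=4\sqrt\Lambda,\quad m=D\Lambda,\quad
 K=m^2\Lambda^8,\quad \eta=\frac\gamma{\Lambda^6},\quad
 \rho=\frac\eta{K\Lambda^3},\\
 L=\frac K{\rho^3\eta},\quad \xi=\frac{\rho\eps}{L\Lambda^4},\quad
 \kappa=\frac{\Lambda^2}{\eta\xi},\quad \lambda=\frac{4\kappa}{\rho^2}.
\end{gathered}
\end{equation}
The largest of these is $\lambda=\gamma^{-8}\eps^{-1}2^{O(\sqrt\Lambda)}$. It
is polynomial whatever the constant in $\Lambda$, so the choice of $\Lambda$
is not circular.

Let $\Omega$ be the complete graph with weights $\lambda/n$, so that
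$\Omega[x]\le\lambda\|x\|_2^2$. During step $t$ the algorithm measures energy
in the public graph
\[
 Z=H_{t-1}+\Omega,\qquad H_0=0.
\]
Resistances and potentials refer to $Z$. In particular $R_e\le2/\lambda$.

\subsection{Checkpoints}

A \emph{block} is a dyadic interval of $\{1,\dots,T\}$. It is \emph{active}
while it contains the current step. Each block $I$ assigns to each edge times
$\tau_{I,0}(e)\le\dots\le\tau_{I,\Lambda}(e)$, initially infinite. When $I$
opens, just after the update of its first step, $\tau_{I,0}$ is set to that
step. To \emph{promote} $e$ to rank $j$ in $I$ is to set every infinite
$\tau_{I,i}(e)$ with $i\le j$ to the current step. The \emph{rank} of $e$ in
$I$ is the largest $j$ with $\tau_{I,j}(e)$ finite. We give the root a virtual
parent, all of whose times are $0$.

A \emph{piece} is a triple $\pi=(I,j,j')$ with $0\le j,j'\le\Lambda$. For the
root we allow only $j'=\Lambda$. Let $I'$ be the parent of $I$. The piece is
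created when $I'$ opens, is active while $I$ is, and is discarded when $I'$
ends. Root pieces are created at time zero. The piece represents
\[
 y_\pi(e)=w_{\min\{t,\tau_{I,j}(e)\}}(e)-w_{\min\{t,\tau_{I',j'}(e)\}}(e)
 \in\{-1,0,1\}.
\]
This vector is zero at creation. Its change under an update of $e$ depends
only on the update and on which of the two times are already set.

An edge is \emph{current} for an active piece $\pi$ if its ranks in $I$ and
$I'$ are $j$ and $j'$. From then on $y_\pi(e)$ never changes. Let
$y_\pi^\circ$ be the restriction of $y_\pi$ to current edges. Summing over the
active blocks, the last of which is $\{t\}$, gives
\begin{equation}\label{eq:tele}
 w_t=\sum_{\pi\text{ active}}y_\pi^\circ .
\end{equation}
There are $O(\Lambda^3)$ pieces in memory at any time.

Let $\Sigma_{I,j}$ be the set of edges $e$ for which $\tau_{I,j}(e)$ is finite
and $e$ was present at that time. Put
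$\Sigma_\pi=\Sigma_{I,j}\cup\Sigma_{I',j'}$. These sets only grow, and
\begin{equation}\label{eq:dom}
 |y_\pi|\le w_t+\one_{\Sigma_\pi},\qquad |y^\circ_\pi|\le\one_{\Sigma_\pi}.
\end{equation}
The \emph{level} of $\pi$ is $\min\{j,j'\}$. Its \emph{target} is $I$ if
$j\le j'$, and $I'$ otherwise.

\subsection{Covers and their sketches}\label{sec:covers}

Each piece has a family of \emph{cells}. A cell $X$ has a weight function
$\psi_X:V\to[0,1]$. Its vertices are those of positive weight, and its
\emph{core} consists of those of weight one. Initially there is one cell, with
$\psi_X\equiv1$. Let $\med_X(x)$ be the median of $x$ on the vertices of $X$,
taking the midpoint when $|X|$ is even. Put
\[
 A(x,\omega)=\{v:x_v-\med_X(x)\ge\omega\text{ for some cell }X\ni v\}.
\]

The operation $\Split(x,\omega)$ sets $\omega'=\omega/(4m)$ and treats each
cell $X$ independently. It draws $\iota=m-\Gamma$, where $\Gamma\ge0$ is
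geometric with success probability $1/D$, and defines
\[
 s_v=\frac{x_v-\med_X(x)}{\omega'}-3\iota,\qquad
 \psi^+(v)=\clip(s_v),\qquad \psi^-(v)=\clip(3-s_v).
\]
It replaces $X$ by the cells with weights $\psi_X\psi^+$ and $\psi_X\psi^-$,
omitting an empty one. A vertex of $X$ is \emph{moved} if $s_v\ge3$ and
\emph{caught} if $0\le s_v<3$. The algorithm aborts instead if $\iota<1$, or
if a vertex would be caught for the $(d+1)$st time in this piece.

Finally, every edge whose endpoints have just lost their last common core is
promoted in the target of $\pi$, to the rank one above the level of $\pi$.
These are the only promotions. Hence the endpoints of a current edge always
lie in a common core. The first such cell is the \emph{home} of the edge.

Every vertex of $A(x,\omega)$ is moved. A moved vertex passes to a cell of at
most half the size, and only a caught vertex gains a cell. So each vertex lies
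in at most $d+1$ cells and is moved at most
\begin{equation}\label{eq:moves}
 (d+1)\log_2n\le\Lambda^2
\end{equation}
times per piece. The \emph{log} of the piece lists the moved and caught
vertices of each split, with their cells and cutoff values and a time stamp.
The logs determine all past and present cells and ranks.

\paragraph{Sketches.}
For each cell $X$ and vertex $v$ we define a vector $a_{X,v}\in\R^\U$,
initially zero. Put $\mu_X(uv)=\min\{\psi_X(u),\psi_X(v)\}$. When $y_\pi(e)$
changes by $\Delta$, where $e=uv$, we add $\Delta\mu_X(e)$ to $a_{X,u}(e)$ and
subtract it from $a_{X,v}(e)$. At a split, the two new cells inherit
$\psi^\pm(v)a_{X,v}$. Thus $a_{X,v}=0$ for $v\notin X$.

A \emph{rate} is a power of two $p\le1/2$ that is at least inverse polynomial.
For each piece and rate, the oracle supplies a sample $S_{\pi,p}\in\{0,1\}^\U$
with independent entries of mean $p$. We store only the sketches of
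$S_{\pi,p}\odot a_{X,v}$ for $v\in X$, using Lemma~\ref{lem:cs} with
\begin{equation}\label{eq:s}
 s=\Lambda^2K\kappa/\rho^2,\qquad a=3^{-2d-4}.
\end{equation}
By linearity we obtain a sketch of $S_{\pi,p}\odot\ell_X(z)$ for any $z$,
where
\[
 \ell_X(z)=\sum_vz_va_{X,v}.
\]

If the $i$th split of $\pi$ occurs at step $t_i$ with parameters $x,\omega'$,
put $\chi_i(e)=\min\{1,(\nabla_ex/\omega')^2\}$. For the analysis, define
\[
 \cost(\pi)=\sum_i\ip{w_{t_i}}{\chi_i},\qquad
 g=\one_{\Sigma_\pi}+\sum_iw_{t_i}\odot\chi_i ,
\]
and let $g(A)$ be the sum of $g$ over the edges touching $A$. An edge promoted
by split $i$ has an endpoint with $s_v<1$ and one with $s_v>2$, so it has
$\chi_i(e)=1$.

\begin{lemma}[Contents of a cell]\label{lem:content}
Let $z\in[0,1]^V$, and let $A$ contain every $v\in X$ with $z_v\ne0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The entry $\ell_X(z)_e$ has absolute value at most $4d+4$. It lies in a
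set of at most $3^{2d+2}$ numbers determined by $e$, $z$, and the log. It
vanishes unless $e$ touches $A$, and it equals $y_\pi(e)\nabla_ez$ if both
endpoints lie in the core of $X$.
\item $\|\ell_X(z)\|_2^2\le Cd\,w_t[z]+Cd^2g(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $e=uv$ and follow the residue $a_{X,u}(e)-y_\pi(e)\mu_X(e)$ through the
ancestors of $X$. Updates leave it unchanged. Suppose that split $i$ applies
the cutoff $\psi$ and changes $\mu$ from $\mu^{\rm old}$ to $\mu^{\rm new}$.
Let $y^{(i)}$ be the value of $y_\pi(e)$ at that time. The split multiplies
the residue by $\psi(u)$ and adds
$y^{(i)}(\mu^{\rm old}\psi(u)-\mu^{\rm new})$. Since $\mu^{\rm new}$ lies
between $\mu^{\rm old}\psi(u)$ and $\mu^{\rm old}\psi(v)$,
\[
 |\mu^{\rm old}\psi(u)-\mu^{\rm new}|
 \le\mu^{\rm old}|\psi(u)-\psi(v)|\le\sqrt{\chi_i(e)}.
\]
The middle term is nonzero only if an endpoint is caught or $\mu$ becomes
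zero. This happens for at most $2d+1$ splits. Treating $v$ in the same way, we
get
\[
 \ell_X(z)_e=y_\pi(e)\mu_X(e)\nabla_ez+\sum_iy^{(i)}(k_{i,u}z_u-k_{i,v}z_v).
\]
The sum has at most $2d+1$ terms. The coefficients $k_{i,u},k_{i,v}$ are
determined by the log, are at most $\sqrt{\chi_i(e)}$ in absolute value, and
vanish at vertices outside $X$. They all vanish if both endpoints are in the
core. Each value of $y$ lies in $\{-1,0,1\}$, which proves (a). For (b), apply
Cauchy--Schwarz to the at most $2d+2$ terms and use~\eqref{eq:dom} at each of
the times involved.
\end{proof}

\subsection{Tests}

The total weight of $Z$ will always be at most a fixed polynomial $\bar Z$.
Let $\varsigma$ be the largest power of two below $1/(1000n\bar Z)$. A
\emph{grid vector} is an $x\in(\varsigma\mathbb Z)^V$ with $x_1=0$. Let
$\mathbb B$ be the set of grid vectors with $Z[x]\le1$, and let $r_*$ be the
least power of two that is at least $n$.

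\begin{lemma}[Nets]\label{lem:nets}
For $r=1,2,4,\dots,r_*$ there is a symmetric set $\mathcal N_r$ of at most
$e^{r\Lambda/4}$ grid vectors, each of energy at most $5$, with the following
property. Every $x\in\mathbb B$ has approximations $x_r\in\mathcal N_r$ with
$x_{r_*}=x$ and $(\nabla_e(x-x_r))^2\le2R_e/r$ for all $e$. Moreover, if
$|y[x]|\le b$ on $\mathbb B$, then $|y[x]|\le2bZ[x]$ for all $x$.
\end{lemma}
\begin{proof}
Let $\mathcal N_{r_*}$ contain all grid vectors of energy at most $5$. Their
entries lie in $[-1,1]$, which gives the size bound.

For $r<r_*$, use the inner product defined by $Z$, modulo constants. For each
pair $e$ let $b_e$ be the unit vector with
$\ip{b_e}x_Z=\nabla_ex/\sqrt{R_e}$. Start from $x'=0$. While some pair has
$|\ip{b_e}{x-x'}_Z|>r^{-1/2}$, add $\pm r^{-1/2}b_e$ to $x'$ with the matching
sign. Each addition lowers $Z[x-x']$ by more than $1/r$. So there are fewer
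than $r$ additions, and $Z[x']\le4$ at the end. Let $\mathcal N_r$ consist of
the roundings to the grid of all sums of at most $r$ such terms, and their
negatives, keeping those of energy at most $5$. There are at most $2n^{2r}$ of
them. Rounding changes the norm by at most $0.01$. It changes each gradient by
at most $0.1\sqrt{R_e/r}$, because $R_e\ge1/\bar Z$.

For the last claim, take a unit vector $x$ maximizing $|y[x]|$. The rounding
of $0.95x$ lies in $\mathbb B$ and retains at least half of the maximum.
\end{proof}

A \emph{test} of a piece $\pi$ has an index $r$, a rate $p$, a threshold
$\Theta$, a \emph{price} $P$, a \emph{charged set} $A\subseteq V$, and an
offset $o$. These are all public. It also has a vector $\alpha\in[-2,2]^\U$
that depends on the stream and vanishes on edges not touching $A$. The test
fires if
\begin{equation}\label{eq:test}
 \frac1p\ip{S_{\pi,p}}\alpha-o+\frac\zeta{\xi p}\ge\Theta,
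\end{equation}
where $\zeta$ is a fresh standard logistic variable. The left side estimates a
quantity that we call the \emph{value} of the test. A test with $A=\emptyset$
has value zero; it is skipped and counts as silent.

There are three kinds of tests. The first two are \emph{count tests}: $\alpha$
indicates a set of edges, the value is the size of that set, and $o=0$.

\paragraph{Decoding tests.}
Take a cell $X$ and a pair $uv$ in its core. Let $\phi$ be the potential of
$uv$, rounded to multiples of $\varsigma$, so that $Z[\phi]\le2/R_{uv}$. If
$\med_X(\phi)>1/2$, replace $\phi$ by $1-\phi$. Put
\[
 z=\clip(4\phi-3),\qquad A=A(\phi,1/4),\qquad P=1/R_{uv},\qquad r=1.
\]
Then $|z_u-z_v|=1$ and $Z[z]\le32P$, and $A$ contains the support of $z$ in
$X$.

Let $M$ descend through the powers of two, from a fixed polynomial exceeding
$N(4d+4)^2+K\bar Z$ down to the least one that is at least $KP$. For each $M$,
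run one test for every power of two $\theta\in[1/N,4d+4]$. It counts the edges
with $|\ell_X(z)_e|>\theta_e$, and it has $\Theta=M/\theta^2$ and
$p=\kappa/\Theta\le1/2$. Here $\theta_e\in[\theta,2\theta]$ is a public number
at distance at least $3^{-2d-3}\theta$ from every possible value of
$|\ell_X(z)_e|$. It exists by Lemma~\ref{lem:content}(a). An alarm causes
$\Split(\phi,1/4)$.

\paragraph{Size tests.}
A \emph{band} is a power of two $\omega\in[\varsigma/2,2]$. For a band
$\omega$ and an index $r$, the remaining tests use $P=\omega^{-2}$ and
$p=\kappa r\omega^2$. Call a current edge \emph{visible} if
$R_e\ge\rho^2r\omega^2$. If $p>1/2$, no edge is visible, and we read the
sampled sum in~\eqref{eq:test} as zero.

For each $x\in\mathcal N_r$, the size test counts the visible edges with
$y_\pi(e)\ne0$ that touch $A=A(x,\omega/4)$. Its threshold is $KP$. An alarm
causes $\Split(x,\omega/4)$.

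\paragraph{Error tests.}
The piece has public weights $h_{e,+},h_{e,-}$, initially $1/(2N)$. Its
hypothesis $\widehat y_\pi$ equals $h_{e,+}-h_{e,-}$ on current edges and zero
elsewhere. Let
\[
 f(s)=s^2\max\{0,\min\{2|s|-1,\,2-|s|\}\}.
\]
This function is $4$-Lipschitz, takes values in $[0,3/2]$, and vanishes unless
$1/2<|s|<2$. It satisfies $s^2=\sum_\omega\omega^2f(s/\omega)$, where $\omega$
ranges over the powers of two.

Put $\mathcal N_{1/2}=\{0\}$. There is an error test for each band, each sign,
and each $x\in\mathcal N_r$ and $x'\in\mathcal N_{r/2}$ such that
$(\nabla_e(x-x'))^2\le12R_e/r$ for all $e$. Its query is
\[
 q_e=\pm\bigl(f(\nabla_ex/\omega)-f(\nabla_ex'/\omega)\bigr).
\]
Its value is $\ip{y^\circ_\pi-\widehat y_\pi}q$ and its threshold is $\eta P$.
We set $\alpha_e=y_\pi(e)q_e$ on visible edges, $\alpha_e=0$ elsewhere, and
$o=\ip{\widehat y_\pi}q$. The charged set is the union of the four sets
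$A(\pm x,\rho\omega)$ and $A(\pm x',\rho\omega)$.

To store an alarm compactly, we localize it. In a cell $X$, let $\tilde x_v$
be $x_v-\med_X(x)$ if this has absolute value at least $\rho\omega$, and zero
otherwise. Define $\tilde x'$ likewise. Evaluate each current edge in its home
cell. Let $\tilde q$ be the resulting version of $q$, and let
\[
 F=\{e\text{ current}:\max\{|\nabla_e\tilde x|,|\nabla_e\tilde x'|\}\ge\omega/4\}.
\]
Localization changes a gradient by at most $2\rho\omega$. Therefore, on
current edges, $q$ and $\tilde q$ vanish outside $F$, and for $e\in F$,
\begin{equation}\label{eq:local}
 |\tilde q_e-q_e|\le16\rho,\qquad
 \max\{|\nabla_ex|,|\nabla_ex'|\}\ge\omega/8 .
\end{equation}

An alarm has two effects. First, for $e\in F$,
\begin{equation}\label{eq:mw}
 h_{e,\pm}\gets h_{e,\pm}(1+\rho\sigma_{e,\pm}),\qquad
 \sigma_{e,\pm}=\pm\tilde q_e-16\rho .
\end{equation}
We do not store $h$. We append the alarm's band and sign and the nonzero
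entries of $\tilde x,\tilde x'$ to the log, from which any entry of $h$ can be
recomputed. Second, we perform at most one of the four operations
$\Split(\pm x,\rho\omega)$ and $\Split(\pm x',\rho\omega)$, each with
probability $1/L$.

\begin{algorithm}[htbp]
\caption{Processing step $t$}\label{alg:step}
\begin{algorithmic}[1]
\State Apply the update to the sketches, open the new blocks, and set
 $Z\gets H_{t-1}+\Omega$
\Repeat\Comment{one sweep}
 \State For each active piece, run its decoding, size, and error tests, in this order
 \State At the first alarm, charge each vertex of $A$, act on the alarm, and end the sweep
\Until{a sweep has no alarm}
\State $\widehat w\gets\sum_{\pi\text{ active}}\widehat y_\pi$
\State Output the first candidate $H_t$ with
 $|H_t[x]-\widehat w[x]|\le\gamma/10$ for all $x\in\mathbb B$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:step} combines these steps. A \emph{candidate} is a graph
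with at most $Cn/\gamma^2$ edges, whose weights are multiples of $1/n$ in
$[0,2N]$. Besides the aborts in $\Split$, the algorithm aborts if a vertex is
charged more than $L\Lambda^3$ times in one piece, if a piece of level
$\Lambda$ raises an alarm, or if no candidate fits. Every alarm charges a
vertex, so every run has polynomially many sweeps. A run therefore has at most
$e^{3r\Lambda/2}$ tests of index $r$.

\section{Analysis}\label{sec:analysis}

We first study the \emph{reference process}, which evaluates~\eqref{eq:test}
exactly and does not consult the sketches. Call a test \emph{correct} if
either it fires and its value is at least $\Theta/2$, or it is silent and its
value is at most $2\Theta$. We show that correct tests give accuracy, that all
tests are correct, and that the process does not abort.
Section~\ref{sec:proof} then shows that the sketches can simulate it.

\subsection{What silent tests certify}

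\begin{lemma}[Certificates]\label{lem:cert}
Suppose that all tests so far were correct, and consider a piece during a
sweep.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the decoding tests for $X$, $uv$, and $M$ were silent, then
$\|\ell_X(z)\|_2^2\le C\Lambda M$.
\item If all size tests were silent, then every error test satisfies
$\rho\,|y_\pi|(F)\le\Theta/1000$.
\item If all error tests were silent, then
$|y_\pi^\circ[x]-\widehat y_\pi[x]|\le2\Lambda^2\eta$ for all $x\in\mathbb B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At most $2M/\theta^2$ entries exceed $2\theta$ in absolute value. So the
entries in $(2\theta,4\theta]$ contribute at most $32M$. There are at most
$\Lambda$ values of $\theta$, and the entries below $4/N$ contribute at most
$16/N$.

(b) Let $x\in\mathbb B$, and let $e$ be a current edge with $y_\pi(e)\ne0$ and
$\omega\le|\nabla_ex|<2\omega$. Then $R_e\ge\omega^2$. Let $r$ be the least
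power of two that is at least $8R_e/\omega^2$, or $r_*$ if that is smaller.
The edge is visible for $\omega$ and $r$, and $|\nabla_ex_r|\ge\omega/2$. In
its home cell, one endpoint is therefore at distance at least $\omega/4$ from
the median of $x_r$. So $e$ is counted by the size test for $x_r$ or for
$-x_r$.

Each choice of $\omega$ and $r$ thus accounts for at most $4K/\omega^2$ edges,
and for energy at most $16K$. By Lemma~\ref{lem:nets},
$|y^\circ_\pi|[x]\le32\Lambda^2K\,Z[x]$ for all $x$. Now~\eqref{eq:local}
gives $|y_\pi|(F)\le C\Lambda^2KP$. Hence
$\rho|y_\pi|(F)\le C\eta P/\Lambda\le\Theta/1000$.

(c) Put $x_{1/2}=0$. Consecutive approximations $x_r,x_{r/2}$ satisfy the
condition defining an error test, and
\[
 (\nabla_ex)^2=\sum_\omega\omega^2\sum_r
 \bigl(f(\nabla_ex_r/\omega)-f(\nabla_ex_{r/2}/\omega)\bigr).
\]
Both signs are tested, so each of the at most $\Lambda^2$ terms contributes at
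most $\omega^2\cdot2\eta P=2\eta$ in absolute value.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:acc}
As long as all tests are correct, $w_t[x]\le2Z[x]$ during step $t$, a fitting
candidate exists, and
\begin{equation}\label{eq:inv}
 |H_t[x]-w_t[x]|\le\gamma\,(w_t[x]+\Omega[x])\qquad\text{for all }x.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $t$. One update changes $w[x]$ by at most
$(2/\lambda)\Omega[x]$. So~\eqref{eq:inv} for $t-1$ shows that $Z$ is within a
factor of two of $w_t+\Omega$ in every direction.

After a sweep without alarms, \eqref{eq:tele} and Lemma~\ref{lem:cert}(c) give
$|\widehat w[x]-w_t[x]|\le C\Lambda^5\eta\le\gamma/100$ on $\mathbb B$. Take a
sparse $(1\pm\gamma/100)$ approximation of $G_t$. Rounding its weights to
multiples of $1/n$ changes its form by at most $\Omega[x]/\lambda$, so the
result is a fitting candidate. Conversely, any fitting candidate is within
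$0.11\gamma$ of $w_t$ on $\mathbb B$. By Lemma~\ref{lem:nets} it is within
$0.22\gamma Z[x]$ for all $x$, which implies~\eqref{eq:inv}.
\end{proof}

\subsection{Privacy of the samples}

\begin{lemma}[Correctness of the tests]\label{lem:correct}
Against every adaptive adversary, with high probability, all tests of the
reference process are correct. Moreover, in every sweep, for every vector
$\ell=\ell_X(z)$ of a decoding test, every $\theta$, and every rate $p$,
\begin{equation}\label{eq:sparse}
 \sum_eS_{\pi,p}(e)\min\{\ell_e^2/\theta^2,1\}
 \le2p\|\ell\|_2^2/\theta^2+3\Lambda/\rho .
\end{equation}
\end{lemma}
\begin{proof}
We may take the adversary to be deterministic. Let $\Pi$ consist of the test
outcomes, the choices of splits, and the values of $\iota$. It determines the
outputs, hence the stream, hence all vectors $\alpha$ and $\ell$.

Fix all samples and flip one bit $S_{\pi,p}(e)$. This affects only the tests
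of $\pi$ whose charged set is touched by $e$, and it shifts their logistic
parameters by at most $2\xi$. Because of the cap on charges, at most
$2L\Lambda^3+1$ of these tests fire. By Lemma~\ref{lem:charge}, the two laws
of $\Pi$ are $(C\xi L\Lambda^3,e^{-\Lambda})$-close, and
$C\xi L\Lambda^3\le\rho$.

After averaging over the other samples, Lemma~\ref{lem:gen} applies to each
$S_{\pi,p}$. We apply it to the vectors of all tests and, with $r=1$, to the
polynomially many vectors $\min\{\ell^2/\theta^2,1\}$. The latter
give~\eqref{eq:sparse}.

With high probability every test also has $|\zeta|\le3r\Lambda$. All tests
satisfy $p\Theta\ge\eta\kappa r=r\Lambda^2/\xi$. So the noise
in~\eqref{eq:test} and the last term of~\eqref{eq:gen} are each at most
$\Theta/10$.

For a count test, the remaining error is $7\rho$ times its value, so the test
is correct. An error test is run only after the size tests of its piece were
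silent, so Lemma~\ref{lem:cert}(b) applies. Its sampling error is
$7\rho\|\alpha\|_1\le14\rho|y_\pi|(F)$. An invisible edge has
$|\nabla_e(x-x')|\le\sqrt{12}\,\rho\omega$, and hence $|q_e|\le14\rho$.
Omitting these edges adds at most $14\rho|y_\pi|(F)$. The total error is below
$\Theta/4$, so this test is correct too.
\end{proof}

\subsection{Bounding the ranks}

In this subsection we stop the reference process at its first incorrect test,
before acting on it. The sets $\Sigma$, the vector $g$, and the costs take
their final values in this stopped run.

\begin{lemma}[Cost of a piece]\label{lem:cost}
Every piece satisfies $\E\cost(\pi)\le\Lambda^{-4}\,\E|\Sigma_\pi|$. A piece
with $\Sigma_\pi=\emptyset$ raises no correct alarm.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:acc}, $\Split(x,\omega)$ costs at most
$32m^2Z[x]/\omega^2$. This is $O(m^2P)$ after a count alarm and
$O(m^2P/\rho^2)$ after an error alarm.

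We first bound the count alarms. A size alarm has $g(A)\ge KP/2$
by~\eqref{eq:dom}. A decoding alarm has $\|\ell_X(z)\|_2^2\ge M/2\ge KP/2$,
while $w_t[z]\le64P$. Lemma~\ref{lem:content}(b) then gives
$g(A)\ge KP/(Cd^2)$. In both cases the split moves every vertex of $A$.
By~\eqref{eq:moves}, the sum of $g(A)$ over these splits is at most
$2\Lambda^2\|g\|_1$. Their total cost is therefore at most
\begin{equation}\label{eq:countcost}
 \frac{Cm^2d^2\Lambda^2}K\|g\|_1
 \le\frac C{\Lambda^5}\bigl(|\Sigma_\pi|+\cost(\pi)\bigr).
\end{equation}

We turn to the error alarms. Let $Y_{e,\pm}=1$ if $e$ is at some time current
with $y_\pi(e)=\pm1$, and let $Y_{e,\pm}=0$ otherwise. Then
$\|Y\|_1\le|\Sigma_\pi|$. Consider the potential
\[
 \Psi=\sum\bigl[Y\log(Y/h)-Y+h\bigr]\ge0 .
\]
If $Y\ne0$, it starts at no more than $\Lambda\|Y\|_1$. If $Y=0$, there is no
first correct error alarm, since $y^\circ_\pi=\widehat y_\pi=0$.

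At an error alarm, extend $\sigma$ by zero outside $F$ and write
$h(F)=\sum_{e\in F}(h_{e,+}+h_{e,-})$. By~\eqref{eq:local},
\[
 \ip{Y-h}\sigma
 =\ip{y^\circ_\pi-\widehat y_\pi}{\tilde q}+16\rho\bigl(h(F)-|y_\pi|(F)\bigr)
 \ge\ip{y^\circ_\pi-\widehat y_\pi}q-32\rho|y_\pi|(F).
\]
We have $|\sigma|\le2$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. So the
update~\eqref{eq:mw} lowers $\Psi$ by at least
\[
 \rho\ip{Y-h}\sigma-4\rho^2|y_\pi|(F)
 \ge\rho\bigl(\Theta/2-36\rho|y_\pi|(F)\bigr)\ge\rho\eta P/4,
\]
using Lemma~\ref{lem:cert}(b). Hence the prices of the error alarms sum to at
most $4\Lambda|\Sigma_\pi|/(\rho\eta)$ in every run. Each such alarm causes a
split with conditional probability $4/L$. The expected cost of these splits is
therefore at most
\[
 \frac{Cm^2\Lambda}{\rho^3\eta L}\,\E|\Sigma_\pi|
 =\frac C{\Lambda^7}\,\E|\Sigma_\pi| .
\]
Adding~\eqref{eq:countcost} and rearranging proves the first claim.

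If $\Sigma_\pi=\emptyset$, then $Y=0$, and $g=0$ until the first split. The
bounds above then exclude a first correct alarm of either kind.
\end{proof}

\begin{lemma}[No abort]\label{lem:abort}
With high probability the reference process does not abort.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:correct} it suffices to consider the stopped run. There a
fitting candidate always exists, by Lemma~\ref{lem:acc}.

\emph{Splits.} Each draw has $\Pr[\iota<1]=(1-1/D)^m\le e^{-\Lambda}$. For
each vertex of a cell there is an integer $i$, fixed before the draw, such
that the vertex is caught if $\iota=i$ and moved if $\iota<i$. Given
$\iota\le i$, it is caught with probability at most $1/D$.
By~\eqref{eq:moves}, a $(d+1)$st catch must occur among the first
$(d+1)(1+\log_2n)$ such events for this vertex. This has probability at most
$(e(1+\log_2n)/D)^{d+1}\le e^{-\Lambda}$.

\emph{Charges.} Each alarm that charges a vertex calls, with conditional
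probability at least $1/L$, a split that moves it or aborts. A vertex is moved
at most $\Lambda^2$ times. By a Chernoff bound, it survives $L\Lambda^3$
charges with probability at most $e^{-\Lambda}$.

\emph{Levels.} Let $\nu_k$ be the maximum of $\E|\Sigma_{I,j}|$ over all
blocks $I$ and all $j\ge k$. Let $j\ge k\ge1$. An edge of $\Sigma_{I,j}$ was
present when it was promoted by a piece with target $I$ and level at least
$k-1$. It contributed one to the cost of that piece. At most $3(\Lambda+1)^2$
pieces have target $I$, and those of level at least $k-1$ have
$\E|\Sigma_\pi|\le2\nu_{k-1}$. Lemma~\ref{lem:cost} gives
\[
 \nu_k\le6(\Lambda+1)^2\Lambda^{-4}\nu_{k-1}\le\nu_{k-1}/4 .
\]
Since $\nu_0\le N$, with high probability every $\Sigma_{I,\Lambda}$ is empty.
Then no piece of level $\Lambda$ raises an alarm.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:private}}\label{sec:proof}

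\paragraph{Reading the sketches.}
To evaluate~\eqref{eq:test}, the algorithm needs $\alpha_e$ for each sampled
edge. Consider a run of the reference process in which the conclusions of
Lemma~\ref{lem:correct} hold.

In a decoding test, $\|\ell_X(z)\|_2^2\le C\Lambda M$. For the first value of
$M$ this follows from Lemma~\ref{lem:content}(a). For later values it follows
from Lemma~\ref{lem:cert}(a) applied to $2M$. The right side
of~\eqref{eq:sparse} is then $O(\Lambda\kappa)$, which is at most the
parameter $s$ in~\eqref{eq:s}. So a point query has error at most
$3^{-2d-4}\theta$. By the choice of $\theta_e$, it decides exactly whether
$|\ell_X(z)_e|>\theta_e$.

In a size or error test, let $e$ be a sampled visible edge. Let $X$ be its
home, and let $z$ be the vector of the decoding tests for $X$ and the
endpoints of $e$. Then $\ell_X(z)_e=\pm y_\pi(e)$ with a known sign. Those
decoding tests were silent, so
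\[
 p\|\ell_X(z)\|_2^2\le\kappa r\omega^2\cdot\frac{C\Lambda K}{R_e}
 \le\frac{C\Lambda K\kappa}{\rho^2}.
\]
Thus~\eqref{eq:sparse} with $\theta=1$ is again at most $s$, and rounding a
point query gives $y_\pi(e)$ exactly.

The reference process is independent of the CountSketch seeds and involves
polynomially many distinct point queries. By Lemma~\ref{lem:cs}, all of them
succeed with high probability. When they do, the algorithm run with the same
samples and coins makes the same decisions as the reference process. Lemmas
\ref{lem:acc}, \ref{lem:correct}, and~\ref{lem:abort} now
give~\eqref{eq:goal} with $B=\gamma\lambda$.

\paragraph{Space.}
A piece has at most $(d+1)n$ incidences between vertices and cells. For each
of them and each rate, it stores $O(s\Lambda9^{2d})$ numbers of $O(d\Lambda)$
bits. Its log has $O(n\Lambda^2)$ entries for splits and $O(ndL\Lambda^3)$
entries for error alarms, because a localized vector is supported on charged
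vertices. With $O(\Lambda^3)$ pieces, the total is
$n\gamma^{-8}\eps^{-1}2^{O(\sqrt\Lambda)}$ bits. Appendix~\ref{sec:impl} shows
that the working memory fits in the same bound.

\paragraph{Edge privacy.}
Fix the samples and two adjacent streams, which differ in the edge $e$ at one
or two steps. The tests, the logs, and the outputs are functions of the
history $\Pi$, apart from the vectors $\alpha$. Given a common history, these
vectors differ only at $e$.

If the parent block of a piece contains neither of the differing steps, then
the difference between the two graphs is constant throughout that block. In
that case $y_\pi$ is the same for both streams at all times. So only
$O(\Lambda^3)$ pieces are affected, including those of the root. In these
pieces, only tests whose charged set is touched by $e$ are affected, and their
parameters shift by at most $4\xi$. At most $O(L\Lambda^6)$ of these tests
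fire.

By Lemma~\ref{lem:charge}, the reference process is
$(C\xi L\Lambda^6,e^{-\Lambda})$-differentially private, and
$C\xi L\Lambda^6=C\rho\Lambda^2\eps\le\eps$. On each stream, the algorithm is
within total variation $n^{O(c)}e^{-\Lambda}\le\delta/10$ of the reference
process. Hence it is $(\eps,\delta)$-differentially private. \qed

\section{Removing the additive error}\label{sec:mult}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Replace every edge by $W'=\lceil n^{8c+7}\rceil$ labeled copies, and simulate
each update by $W'$ steps. Apply Theorem~\ref{thm:private} with $\eps=1$,
relative error $\gamma/2$, and a suitably larger constant in place of $c$. For
large $n$ its additive error is at most $n^{7c+1}$. After each batch, divide
the output by $W'$. The resulting graph $H$ satisfies
\[
 |H[x]-w_t[x]|\le\tfrac\gamma2\,w_t[x]+b\|x\|_2^2,\qquad b\le\gamma n^{-6}.
\]
A cut is empty in $G_t$ exactly when its value in $H$ is below $1/2$. So $H$
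determines the components of $G_t$. Delete the edges of $H$ that join
different components, and output the rest. By the displayed bound for the
indicators of the components, the deleted edges have total weight at most
$bn$. Deleting them changes $H[x]$ by at most $2bn\|x\|_2^2$.

Both forms are now invariant under adding a constant on any component. We may
therefore assume that $x$ has mean zero on each component, in which case
$\|x\|_2^2\le n^2w_t[x]$. The total error is at most
$(\gamma/2+3bn^3)w_t[x]\le\gamma\,w_t[x]$.
\end{proof}

\appendix
\section{Implementation}\label{sec:impl}

\subsection{Arithmetic and working memory}

Cutoff values and entries of test vectors $x,\phi,z$ are dyadic numbers of
$O(\Lambda)$ bits. A vertex meets at most $d$ fractional cutoffs in a piece,
so the sketches are maintained exactly with $O(d\Lambda)$ bits per counter. An
entry of $h$ is a product of $O(L\Lambda^3)$ short factors. We recompute it
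exactly from the logs whenever it is needed, and we form sums over $\U$ one
term at a time.

Determinants of integer matrices can be computed in polylogarithmic working
space~\cite{Ber84,Bor77}. This gives exact comparisons involving $R_e$, and it
gives the potentials and the vectors $b_e$ to any inverse-polynomial
precision. The roundings in Section~\ref{sec:alg} may be any fixed roundings
with error at most $\varsigma$ that keep potentials in $[0,1]$ and preserve
their values at $u$ and $v$. A net vector has a description of $O(n\Lambda)$
bits, and a candidate has one of $O(n\Lambda/\gamma^2)$ bits. So both families
can be enumerated within the space bound.

A test is a coin flip whose bias is the logistic function of a known rational
number. A run has $e^{O(n\Lambda)}$ tests. Computing each bias to
$O(n\Lambda)$ bits therefore changes the law of the run by at most
$e^{-\Lambda}$ in total variation. This is absorbed in $\beta$ and $\delta$.

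\subsection{Removing the oracle}

The oracle supplies only the samples. We replace it by an argument in the
style of Newman~\cite{New91}, using the fact that little information about a
sample ever leaves its piece.

\begin{proposition}\label{prop:oracle}
Theorems~\ref{thm:robust} and~\ref{thm:private} hold without a random oracle
for nonuniform algorithms, that is, for algorithms that toss fresh coins and
may read a fixed public table of unrestricted size.
\end{proposition}
\begin{proof}
Call a run of the reference process \emph{bad} if it aborts, contains an
incorrect test, or violates~\eqref{eq:sparse}. Section~\ref{sec:proof} uses
the law of the samples only through the probability of a bad run.

Fix a piece $\pi$. Its samples and coins influence the rest of the run only
through its log, in which we also record an abort. The log has at most $b$
bits, where $b$ is within the space bound. Fix a deterministic adversary and
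the samples and coins of all other pieces, indexing the coins by sweep and
test. For each possible prefix of the log, write down what follows if $\pi$
raises no further alarm: the updates, the logs of the other pieces, and the
first moment at which one of them makes the run bad. This description has
$2^b\poly(n)$ bits. It determines the probability of a bad run, over the coins
of $\pi$, as a function of the samples of $\pi$.

There are thus at most $\exp(2^b\poly(n))$ such functions, each with values in
$[0,1]$. By Hoeffding's inequality and a union bound, some list of
$2^b\poly(n)e^{2\Lambda}$ sample families has the property that the average of
each function over the list is within $e^{-\Lambda}$ of its true mean. Put
this list in the table, and let $\pi$ draw a secret uniform index into it when
it is created. The index takes $b+O(\Lambda)$ bits. Making this replacement
for one piece at a time raises the probability of a bad run by
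$n^{O(c)}e^{-\Lambda}$ in total.
\end{proof}

\end{document}
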